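# A note on the global uniqueness of solutions of the Alizadeh–Haeberly–Overton equations for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks when a positive definite primal-dual point is determined by its feasibility residuals and the possibly indefinite matrix $XS+SX$. Suppose that $\|S^{1/2}XS^{1/2}-\nu I\|\le\gamma\nu$ for some $\nu>0$. If $\gamma\le 3/10$, the point is determined among all positive semidefinite points, in every dimension. For $\gamma=1/2$ this can fail in all sufficiently large dimensions. If $\gamma\le 4/5$, the point is determined among the points satisfying the same condition, and $4/5$ is best possible for matrices of order at least three.

*Keywords:* Semidefinite programming; Interior-point maps; Central path neighborhoods; Global injectivity

## 1. Introduction

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $P\bullet Q\equiv\operatorname{Tr}PQ$. Its positive semidefinite and positive definite cones are $\mathcal S^n_+$ and $\mathcal S^n_{++}$. Given $C\in\mathcal S^n$, $b\in\mathbb R^m$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$, we study the pair of *semidefinite programs*

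$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\in\mathcal S^n_+\},\qquad \max\Big\{b^{\mathrm T}y:\sum_i y_iA_i+S=C,\ S\in\mathcal S^n_+\Big\}.$$

The Alizadeh–Haeberly–Overton (AHO) direction [1] is a Newton direction for the map

$$\Phi(X,S,y)\equiv\Big(XS+SX,\ \sum_i y_iA_i+S-C,\ (A_i\bullet X-b_i)_{i=1}^m\Big).$$

For $0<\gamma<1$, let $\mathcal N(\gamma)$ consist of the points $(X,S,y)\in\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$, feasible or not, with

$$\|S^{1/2}XS^{1/2}-\nu I\|\le\gamma\nu\quad\text{for some }\nu>0. \tag{1}$$

Shida, Shindoh and Kojima [9] prove that the Jacobian of $\Phi$ is nonsingular at positive definite points with $XS+SX\in\mathcal S^n_+$. Monteiro and Zanjácomo [7] prove the same on $\mathcal N(1/2)$, and Tunçel and Wolkowicz [11] strengthen both results. These are local statements. The first has a global counterpart: Monteiro and Pang [6] show that $\Phi$ is one-to-one on the positive definite points with $XS+SX\in\mathcal S^n_{++}$. This is what makes the weighted central paths studied in Refs. [5,8] unambiguous. It does not cover the sets $\mathcal N(\gamma)$, all of which contain points with $XS+SX$ indefinite when $n\ge2$.

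This note asks whether the centrality condition of Ref. [7] also has a global counterpart. The answer has three parts.

(a) A point of $\mathcal N(3/10)$ shares its image with no other point of $\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^m$ (Theorem 2.2).

(b) The map $\Phi$ is one-to-one on $\mathcal N(4/5)$ (Theorem 3.1). For each $n\ge3$, no larger radius works for all data (Theorem 4.2).

(c) If $3/10$ is replaced by $1/2$, then (a) fails for suitable data whenever $n$ is sufficiently large (Theorem 4.3).

Thus the best dimension-free radius in (a) lies in $[3/10,1/2)$. We do not determine its value.

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean (or operator) norm and the Frobenius norm, and $\operatorname{Diag}$ forms diagonal and block diagonal matrices. For $X,S\in\mathcal S^n_{++}$, let $\kappa(X,S)$ be the ratio of the largest to the smallest eigenvalue of $XS$. Condition (1) is equivalent to $\kappa(X,S)\le(1+\gamma)/(1-\gamma)$. The radii $3/10$, $1/2$ and $4/5$ therefore correspond to the ratios $13/7$, $3$ and $9$.

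## 2. A sufficient condition for uniqueness in the whole cone

With two pairs $(X,S)$ and $(X',S')$ we associate

$$\Omega\equiv X'S'-XS,\qquad \delta\equiv(X'-X)\bullet(S'-S).$$

If $\Phi(X,S,y)=\Phi(X',S',y')$, then

$$\Omega+\Omega^{\mathrm T}=0,\qquad\delta=0. \tag{2}$$

Suppose that $X,S\in\mathcal S^n_{++}$ and $X',S'\in\mathcal S^n_+$. To prove that the two points coincide, it is enough to show that $\Omega=0$. Indeed, $X'$ is then nonsingular and $S'-S=-X'^{-1}(X'-X)S$, so

$$\delta=-\|X'^{-1/2}(X'-X)S^{1/2}\|_F^2.$$

Hence $X'=X$ and $S'=S$, and linear independence gives $y'=y$.

When both pairs are positive definite, we use the Nesterov–Todd scaling of each (see Ref. [10]):

$$X=GRG^{\mathrm T},\quad S=G^{-\mathrm T}RG^{-1},\qquad X'=G'R'G'^{\mathrm T},\quad S'=G'^{-\mathrm T}R'G'^{-1}.$$

Here $R=\operatorname{Diag}(r_i)$ and $R'=\operatorname{Diag}(s_j)$, where $0<r_1\le\dots\le r_n$ and $0<s_1\le\dots\le s_n$ are the square roots of the eigenvalues of $XS$ and $X'S'$. For example, if $X^{1/2}SX^{1/2}=OR^2O^{\mathrm T}$ with $O$ orthogonal, take $G=X^{1/2}OR^{-1/2}$. Put

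$$T\equiv G^{-1}G',\quad U\equiv T^{-\mathrm T},\quad H\equiv\tfrac12(T+U),\quad K\equiv\tfrac12(T-U),$$

$$W_{ij}\equiv\tfrac12(T_{ij}^2+U_{ij}^2)=H_{ij}^2+K_{ij}^2.$$

Then $G^{-1}\Omega G=TR'^2U^{\mathrm T}-R^2$.

The first assertion of the next lemma is a case of a theorem of Elsner and Friedland [3]; see Bhatia and Jain [2] for a symplectic version. We use it to reduce matrix inequalities to scalar ones, in the manner of Hoffman and Wielandt [4].

**Lemma 2.1.** *There is a doubly stochastic matrix $P$ with $P_{ij}\le H_{ij}^2$ for all $i,j$. It satisfies*

$$\delta=\sum_{i,j}P_{ij}(r_i-s_j)^2-2\sum_{i,j}r_is_j(W_{ij}-P_{ij}). \tag{3}$$

**Proof.** Since $HH^{\mathrm T}=I+KK^{\mathrm T}$, we have $\|H^{\mathrm T}x\|\ge\|x\|$ for all $x$. Let $\mathcal I,\mathcal J$ be index sets. The vectors $x$ supported in $\mathcal I$ with $H^{\mathrm T}x$ supported in $\mathcal J$ form a space of dimension at least $|\mathcal I|+|\mathcal J|-n$. Therefore

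$$(n-|\mathcal I|)+(n-|\mathcal J|)+\sum_{i\in\mathcal I,\,j\in\mathcal J}H_{ij}^2\ge n.$$

Join a source to each row, and each column to a sink, by arcs of capacity one. Join row $i$ to column $j$ by an arc of capacity $H_{ij}^2$. The inequality says that every cut has capacity at least $n$, and a flow of value $n$ gives $P$. Identity (3) follows from $X'\bullet S+X\bullet S'=2\sum r_is_jW_{ij}$. ∎

**Theorem 2.2.** *If $(X,S,y)\in\mathcal N(3/10)$, then no other point of $\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^m$ has the same image under $\Phi$.*

**Proof.** Multiplying $S$ and $S'$ by the same positive number preserves (2), so we may assume that $1\le r_i^2\le13/7$. We claim that, for all $X',S'\in\mathcal S^n_+$,

$$|\det(I+\Omega/4)|\le\exp\Big(\frac{\operatorname{Tr}\Omega}{4}-\frac{\delta}{27}\Big). \tag{4}$$

Under (2) the right-hand side equals one, while the left-hand side exceeds one for every nonzero skew-symmetric $\Omega$. Thus (4) implies the theorem. By continuity, it suffices to prove (4) for positive definite $X'$ and $S'$.

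Let $f(t)\equiv t^2/(3+t^2)$, $D\equiv\operatorname{Diag}(f(s_j))$, $B\equiv4I-R^2$, $E\equiv R^2-I$ and $Q\equiv TR'^2U^{\mathrm T}$. The diagonal matrix $B$ is positive definite, and $E$ is positive semidefinite. Since $3(3I+Q)^{-1}=I-TDU^{\mathrm T}$, we have

$$3(4I+Q-R^2)(3I+Q)^{-1}=B+ETDU^{\mathrm T}.$$

The last matrix has the same determinant as $B+E^{1/2}TDU^{\mathrm T}E^{1/2}=YZ^{\mathrm T}$, where

$$Y\equiv[\,B^{1/2}\ \ E^{1/2}TD^{1/2}\,],\qquad Z\equiv[\,B^{1/2}\ \ E^{1/2}UD^{1/2}\,].$$

Let $Y_i$ and $Z_i$ be the rows of $Y$ and $Z$. The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give

$$|\det YZ^{\mathrm T}|\le\prod_i\|Y_i\|\,\|Z_i\|\le\prod_i\Big(4-r_i^2+(r_i^2-1)\sum_jW_{ij}f(s_j)\Big).$$

Set $c_i\equiv(r_i^2-1)(r_i^2+3)/12$. Multiplying the $i$th factor by $(3+r_i^2)/12$, we arrive at

$$|\det(I+\Omega/4)|\le\frac{\prod_j(3+s_j^2)}{\prod_i(3+r_i^2)}\prod_i\Big[1+c_i\Big(\sum_jW_{ij}f(s_j)-f(r_i)\Big)\Big].$$

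Now use $1+t\le e^t$ and Lemma 2.1. The left-hand side of (4) divided by its right-hand side is at most the exponential of

$$\sum_{i,j}(W_{ij}-P_{ij})\Big(c_if(s_j)-\frac{2r_is_j}{27}\Big)+\sum_{i,j}P_{ij}\ell_{ij}, \tag{5}$$

where

$$\ell_{ij}\equiv\log\frac{3+s_j^2}{3+r_i^2}+c_i\big(f(s_j)-f(r_i)\big)-\frac{s_j^2-r_i^2}{4}+\frac{(r_i-s_j)^2}{27}.$$

The ratio $c_i/r_i$ increases with $r_i\ge1$, so $c_i/r_i\le\frac{17}{49}\sqrt{7/13}<4\sqrt3/27$. Also $f(s_j)\le s_j/(2\sqrt3)$ and $W_{ij}\ge P_{ij}$. Hence the first sum in (5) is nonpositive.

For the second sum, drop the indices and let $x\equiv(s^2-r^2)/(3+r^2)>-1$. Then

$$\ell=\log(1+x)-x-\frac{r^2-1}{4}\,\frac{x^2}{1+x}+\frac{(r-s)^2}{27}.$$

The function $x-\log(1+x)-3x^2/(6+4x)$ vanishes at $0$ and has derivative $x^3/[(1+x)(3+2x)^2]$, so it is nonnegative. Consequently

$$x-\log(1+x)\ge\frac{3(r+s)^2(r-s)^2}{(3+r^2)(18+2r^2+4s^2)}\ge\frac{(r-s)^2}{27},$$

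because $(3+r^2)(18+2r^2)\le81r^2$ and $4(3+r^2)\le81$ for $1\le r^2\le2$. Thus $\ell\le0$, and (4) follows. ∎

## 3. A sufficient condition for injectivity

A much larger radius is possible when the second point is also restricted. Monteiro and Zanjácomo [7] exploit the fact that the square of a nonzero skew-symmetric matrix has negative trace. We apply their idea to the finite difference $\Omega$.

**Theorem 3.1.** *Two points of $\mathcal S^n_{++}\times\mathcal S^n_{++}\times\mathbb R^m$ with the same image under $\Phi$ coincide whenever*

$$\big(\sqrt{\kappa(X,S)}-1\big)\big(\sqrt{\kappa(X',S')}-1\big)\le4. \tag{6}$$

*In particular, $\Phi$ is one-to-one on $\mathcal N(4/5)$.*

**Proof.** Let $c\equiv4r_1s_1$ and $g_{ij}\equiv(r_i^2-r_1r_n)(s_j^2-s_1s_n)$. We have $|r_i-r_1r_n/r_i|\le r_n-r_1$, and similarly for $s_j$. Hence (6) gives

$$|g_{ij}|\le(r_n-r_1)(s_n-s_1)\,r_is_j\le c\,r_is_j.$$

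Since $TU^{\mathrm T}=U^{\mathrm T}T=I$, the matrix with entries $T_{ij}U_{ij}-P_{ij}=H_{ij}^2-P_{ij}-K_{ij}^2$ has zero row and column sums. Therefore

$$\begin{aligned}\operatorname{Tr}\Omega^2&=\sum_ir_i^4+\sum_js_j^4-2\sum_{i,j}r_i^2s_j^2T_{ij}U_{ij}\\&=\sum_{i,j}P_{ij}(r_i^2-s_j^2)^2-2\sum_{i,j}g_{ij}(H_{ij}^2-P_{ij}-K_{ij}^2).\end{aligned}$$

Subtracting $c$ times (3), we obtain

$$\begin{aligned}\operatorname{Tr}\Omega^2-c\,\delta={}&\sum_{i,j}P_{ij}(r_i-s_j)^2\big[(r_i+s_j)^2-c\big]\\&+2\sum_{i,j}(c\,r_is_j-g_{ij})(H_{ij}^2-P_{ij})+2\sum_{i,j}(c\,r_is_j+g_{ij})K_{ij}^2.\end{aligned}$$

As $(r_i+s_j)^2\ge4r_is_j\ge c$, every term on the right is nonnegative. Under (2) the left-hand side is $-\|\Omega\|_F^2$, so $\Omega=0$. ∎

The two points need not satisfy (1) with the same $\nu$. Theorem 3.1 also contains the theorem of Ref. [7]. Since $\Phi$ is quadratic, a nonzero null vector $d$ of its Jacobian at $w$ gives $\Phi(w+td)=\Phi(w-td)$ for all $t$, which is impossible in the interior of $\mathcal N(4/5)$.

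To identify the two pairs, the proofs of Theorems 2.2 and 3.1 need only that $\delta\ge0$ and that $\Omega$ is similar to a skew-symmetric matrix. They therefore apply to monotone complementarity problems. They also apply to the symmetrization $LXSL^{-1}+(LXSL^{-1})^{\mathrm T}$ for any fixed nonsingular $L$.

## 4. Limits of the two conditions

Our examples are obtained from the following lemma.

**Lemma 4.1.** *Suppose that two positive definite pairs have $\delta>0$, and that $\Omega$ is similar to a real skew-symmetric matrix. Then some problem of the same order, with $m=1$, has two distinct strictly feasible points with the same image under $\Phi$. Their values of $\kappa$ are those of the given pairs.*

**Proof.** Applying $(X,S)\mapsto(LXL^{\mathrm T},L^{-\mathrm T}SL^{-1})$ to both pairs preserves $\delta$ and $\kappa$, and replaces $\Omega$ by $L\Omega L^{-1}$. So we may assume that $\Omega$ is skew-symmetric.

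Replacing $(X',S')$ by $(tX',S'/t)$ preserves $\Omega$ and $\kappa$, while $\delta\to-\infty$ as $t\downarrow0$ or $t\to\infty$. Thus $\delta=0$ for two values of $t$, and for at least one of them the pairs are distinct. Then $S'\ne S$, since otherwise $(X'-X)S+S(X'-X)=0$ would force $X'=X$. Take $A_1=S-S'$, $b_1=A_1\bullet X$, $C=S$, $y=0$ and $y'=1$. ∎

**Theorem 4.2.** *For every $n\ge3$ and $\gamma\in(4/5,1)$, there is a problem with $m=1$ for which two distinct feasible points of $\mathcal N(\gamma)$ have the same image under $\Phi$.*

**Proof.** Choose $\rho>3$ with $\rho^2<(1+\gamma)/(1-\gamma)$, and choose $h$ with $1<h<(\rho-1)/2$. Let

$$V\equiv\operatorname{Diag}(1,1,\rho),\qquad D_\pm\equiv\begin{bmatrix}0&h&\pm1\\h&0&0\\\pm1&0&0\end{bmatrix}.$$

Take $(X,S)=(V-tD_+,V-tD_-)$ and $(X',S')=(V+tD_+,V+tD_-)$. For small $t>0$, both pairs are positive definite and satisfy (1). Moreover, $\delta=8t^2(h^2-1)>0$ and

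$$\Omega=2t\begin{bmatrix}0&2h&\rho-1\\2h&0&0\\1-\rho&0&0\end{bmatrix}.$$

The eigenvalues of $\Omega$ are $0$ and $\pm2t\,\mathrm i\sqrt{(\rho-1)^2-4h^2}$, so Lemma 4.1 applies. For $n>3$, first append an identity block to all four matrices. ∎

The same example shows that the constant $4$ in (6) cannot be increased. We turn to the radius of Ref. [7].

**Theorem 4.3.** *There are $\gamma<1/2$ and $n_0$ with the following property. For every $n\ge n_0$, some problem with $m=1$ has a feasible point in $\mathcal N(\gamma)$ and a different strictly feasible point with the same image under $\Phi$.*

**Proof.** We form a direct sum of $2\times2$ blocks for which $\delta$ is large. One additional row and column then move the eigenvalues of $\Omega$ to the imaginary axis, while changing $\delta$ by a bounded amount.

*Step 1: the blocks.* For $z=\xi+\mathrm i\eta$ with $|\xi|\le1/4$, let $q\equiv(1+\xi)(3+\xi)+\eta^2$. Put $h\equiv0$ if $\xi>-1/8$ and $|\eta|\le1/3$, and put $h\equiv q/2$ otherwise. Define

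$$k\equiv\sqrt{h^2+\eta^2},\qquad g\equiv\sqrt{q-2h},\qquad\sigma\equiv\sqrt{4+2\xi-2g}>0,$$

$$V\equiv\operatorname{Diag}(1,\sqrt3),\qquad X_z\equiv\frac1\sigma\begin{bmatrix}g-1-\xi+h&k\\k&3+\xi+h-g\end{bmatrix}.$$

Let $S_z$ be obtained from $X_z$ by replacing $k$ with $-k$. Both matrices have positive trace and determinant $g$, so they are positive semidefinite. Multiplication gives

$$\Omega_z\equiv X_zS_z-V^2=\begin{bmatrix}\xi-h&k\\-k&\xi+h\end{bmatrix},$$

whose eigenvalues are $z$ and $\bar z$. The eigenvalues of $X_zS_z$ are $2+\xi\pm\sqrt{1-\eta^2}$ if $h=0$, and $0$ and $4+2\xi$ otherwise. All of them are at distance at least $1/2$ from $2$. Furthermore,

$$d(z)\equiv(X_z-V)\bullet(S_z-V)=8+2\xi-\frac2\sigma\Big[3\sqrt3-1+(\sqrt3-1)(\xi-g)+(\sqrt3+1)h\Big].$$

We need three estimates, valid for all real $\eta$ and small $\varepsilon>0$, with an absolute constant $c_0$:

$$d(-\tfrac14+\mathrm i\eta)\ge0.1978-1.461\eta^2, \tag{7}$$

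$$d(\mathrm i\eta)\ge-3.74\eta^2-4.5\eta^4, \tag{8}$$

$$d(\varepsilon+\mathrm i\eta)\ge d(\mathrm i\eta)-c_0\varepsilon\eta^2. \tag{9}$$

Estimate (7) follows from

$$d(-\tfrac14+\mathrm i\eta)=\frac{15}2-\frac{121\sqrt3+9}{16\sqrt{7/2}}-\frac{\sqrt3+1}{\sqrt{7/2}}\,\eta^2.$$

For $|\eta|>1/3$, estimate (8) follows from $-d(\mathrm i\eta)=\frac12(9\sqrt3-15)+\frac12(\sqrt3+1)\eta^2$. For $t\equiv\eta^2\le1/9$ we have $g=\sqrt{3+t}$ and $\sigma=\sqrt{4-2g}>0.687$. The function $e(t)\equiv-d(\mathrm i\eta)$ then satisfies

$$e(t)=\frac{2(\sqrt3+1)}\sigma+(\sqrt3-1)\sigma-8,\qquad e'(t)=\frac{\sqrt3+1}{g\sigma^3}-\frac{\sqrt3-1}{2g\sigma}.$$

Thus $e(0)=0$ and $e'(0)=2+\sqrt3<3.74$. Since $g$ increases and $g\sigma$ decreases with $t$, we get $e''(t)\le3(\sqrt3+1)/(2g^2\sigma^5)<9$. This proves (8).

For $|\eta|>1/3$, the function $d$ is affine in $\eta^2$ with coefficients smooth in $\xi$, which gives (9). For $|\eta|\le1/3$ and $\xi\ge0$, it is smooth in $(\xi,\eta^2)$, so $d(\varepsilon+\mathrm i\eta)-d(\mathrm i\eta)=d(\varepsilon)+O(\varepsilon\eta^2)$. Here $d(\varepsilon)\ge0$ because $X_\varepsilon=S_\varepsilon$, and (9) follows.

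*Step 2: a curve on which $d$ has positive mean.* Let $\phi$ map the unit disc conformally onto the strip $-1/4<\xi<\varepsilon$, with $\phi(0)=0$ and $\phi'(0)>0$. Let $\omega$ be the image of normalized arc length under the boundary values of $\phi$. The map $\phi$ is an affine function of the logarithm of a Möbius map, so every positive power of $\sup_{t<1}|\phi(te^{\mathrm i\theta})|$ is integrable. The mean value property and dominated convergence give $\int z^j\,\mathrm d\omega=0$ for all $j\ge1$.

The case $j=1$ shows that the left boundary line has mass $p=\varepsilon/(\varepsilon+1/4)$. Let $I_j^-$ and $I_j^+$ be the integrals of $\eta^j$ over the left and right lines. Taking real parts for $j=2,3,4,5$ in turn, we find, with errors $O(\varepsilon^2)$,

$$I_2^-+I_2^+=\frac p{16},\qquad I_2^-=\frac p{48},\qquad I_4^-+I_4^+=\frac p{256},\qquad I_4^-=\frac7{15}\cdot\frac p{256}.$$

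Hence $I_2^+=p/24$ and $I_4^+=p/480$ to the same accuracy. By (7)–(9),

$$\int d(z)\,\mathrm d\omega\ge p\Big(0.1978-\frac{1.461}{48}-\frac{3.74}{24}-\frac{4.5}{480}\Big)-O(\varepsilon^2)\ge0.002\,p-O(\varepsilon^2).$$

Fix $\varepsilon$ so that this is positive. The function $d$ grows at most quadratically, and it is continuous at all but two boundary points of the strip. By dominated convergence, there is $t<1$ such that $\psi(\zeta)\equiv\phi(t\zeta)$ satisfies

$$\int_0^{2\pi}d(\psi(e^{\mathrm i\theta}))\,\mathrm d\theta>0. \tag{10}$$

The integrand is bounded. It has finitely many discontinuities, because an analytic Jordan curve meets each line in a finite set.

*Step 3: the direct sum.* For even $N$, let $\zeta_1,\dots,\zeta_N$ be the roots of $\zeta^N=-1$. The points $z_j\equiv\psi(\zeta_j)$ are distinct and nonreal, and they occur in conjugate pairs. Let $\widehat X$, $\widehat S$ and $\widehat V$ be the direct sums of the blocks $X_z$, $S_z$ and $V$, with one block for each pair. Their norms are bounded as $N\to\infty$, and (10) gives

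$$\widehat\delta\equiv(\widehat X-\widehat V)\bullet(\widehat S-\widehat V)=\frac12\sum_jd(z_j)\to\infty.$$

The matrix $\widehat\Omega\equiv\widehat X\widehat S-\widehat V^2$ has characteristic polynomial $\chi(\lambda)=\prod_j(\lambda-z_j)$. Write

$$\frac{\lambda^{N+1}}{\chi(\lambda)}=\lambda-\alpha+\sum_j\frac{w_j}{\lambda-z_j},\qquad\alpha=-\sum_jz_j,\qquad w_j=\frac{z_j^{N+1}}{\chi'(z_j)}. \tag{11}$$

We estimate $\alpha$ and $w_j$ by the classical argument for Fejér points (see Ref. [12]). If $F$ is analytic on a disc of radius greater than one, its Taylor series gives $\sum_lF(\zeta_l)=NF(0)+o(1)$, uniformly over bounded families. Taking $F=\psi$ shows that $\alpha=o(1)$.

The quotient $(\psi(\zeta)-\psi(\zeta'))/(\zeta-\zeta')$ is analytic and has no zeros on a bidisc of radius greater than one. Applying the same estimate to its logarithm yields, uniformly in $j$,

$$\chi'(z_j)=\frac{N\zeta_j^{N-1}}{\psi'(\zeta_j)}\Big(\frac{z_j}{\zeta_j}\Big)^N(1+o(1)).$$

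Hence $w_j=O(1/N)$.

*Step 4: the border.* Define $u,v\in\mathbb R^N$ block by block. For the block of $z=z_j$, with $w=w_j$, take

$$u_z\equiv N^{-1/2}(1,0)^{\mathrm T},\qquad v_z\equiv2N^{1/2}\Big(-\operatorname{Re}w,\ \frac{h\operatorname{Re}w-\eta\operatorname{Im}w}{k}\Big)^{\mathrm T}.$$

Since $k^2=h^2+\eta^2$, both $\|u\|$ and $\|v\|$ are bounded. Direct calculation gives

$$v_z^{\mathrm T}(\lambda I-\Omega_z)^{-1}u_z=-\frac w{\lambda-z}-\frac{\bar w}{\lambda-\bar z}. \tag{12}$$

For large $N$, Step 1 shows that $a\equiv(2I-\widehat V^2)^{-1}v$ and $a'\equiv((2+\alpha)I-\widehat X\widehat S)^{-1}u$ are also bounded. Set

$$G\equiv\begin{bmatrix}I&0\\a^{\mathrm T}&1\end{bmatrix},\qquad G'\equiv\begin{bmatrix}I&a'\\0&1\end{bmatrix},$$

$$\begin{aligned}X&\equiv G\operatorname{Diag}(\widehat V,1)\,G^{\mathrm T},&S&\equiv G^{-\mathrm T}\operatorname{Diag}(\widehat V,2)\,G^{-1},\\X'&\equiv G'\operatorname{Diag}(\widehat X,1)\,G'^{\mathrm T},&S'&\equiv G'^{-\mathrm T}\operatorname{Diag}(\widehat S,2+\alpha)\,G'^{-1}.\end{aligned} \tag{13}$$

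Each of these four matrices differs from its block diagonal factor by a matrix of rank at most two and bounded norm. Therefore $\delta=\widehat\delta+O(1)$, and we fix $N$ so large that $\delta>0$ and $|\alpha|<1/4$. Moreover,

$$\Omega=\begin{bmatrix}\widehat\Omega&u\\v^{\mathrm T}&\alpha\end{bmatrix},\qquad\det(\lambda I-\Omega)=\chi(\lambda)\big[\lambda-\alpha-v^{\mathrm T}(\lambda I-\widehat\Omega)^{-1}u\big]. \tag{14}$$

By (11) and (12), this polynomial is $\lambda^{N+1}$.

*Step 5: a perturbation.* The vector $u$ is cyclic for $\widehat\Omega$, because the blocks have disjoint spectra and $k\ne0$ in each. So (14) defines an affine bijection from the pairs $(v,\alpha)$ onto the monic real polynomials of degree $N+1$.

Add $\tau I$, with $\tau>0$ small, to each of $\widehat X$, $\widehat S$ and $\widehat V$. Then $u$ remains cyclic, and a small change in $(v,\alpha)$ makes the polynomial in (14) equal to $\lambda\prod_{l=1}^{N/2}(\lambda^2+l\tau)$. Recompute $a$, $a'$ and the matrices (13). These matrices are now positive definite, $\delta$ is still positive, and $\Omega$ is similar to a real skew-symmetric matrix. Also,

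$$\kappa(X,S)=\Big(\frac{\sqrt3+\tau}{1+\tau}\Big)^2<3.$$

Lemma 4.1 gives the result for $n=N+1$. For larger $n$, first append $I$ to $X$ and $X'$, and $2I$ to $S$ and $S'$. ∎

Finally, the first example of Ref. [7] is easily adapted to show that the theorem of Ref. [6] covers no set $\mathcal N(\gamma)$ when $n\ge2$. The matrices

$$X\equiv\begin{bmatrix}1&\gamma/t\\\gamma/t&1/t^2\end{bmatrix},\qquad S\equiv\begin{bmatrix}1&0\\0&t^2\end{bmatrix}$$

satisfy (1) with $\nu=1$ for every $t>0$, whereas $XS+SX$ is indefinite as soon as $\gamma(t+1/t)>2$. Appending identity blocks gives such points in every larger order.
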